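# On the composition of two proximal mappings and the prox-decomposition of fused lasso type regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semismooth Newton approach of [Li, Sun and Toh, SIAM J. on Optimization, 28 (2018), pp. 1842–1866] relies on the fact that the proximal mapping of the fused lasso regularizer is the composition of the proximal mappings of its two parts. We determine exactly when formulas of this kind hold, for arbitrary closed proper convex functions $f$ and $g$ on a real Hilbert space. Firstly, $\mathrm{Prox}_f\circ\mathrm{Prox}_g$ is a proximal mapping if and only if it is a gradient. This happens if and only if $g$ is an infimal convolution that is attained at the Moreau decomposition associated with $f$. Secondly, when $f+g$ is proper, the composition equals $\mathrm{Prox}_{f+g}$ if and only if $\mathrm{Prox}_f$ sends every minimizer of every function $g-\langle d,\cdot\rangle$ to a minimizer of the same function over $\mathrm{dom}f$. No constraint qualification is needed. For finite valued $f$, it follows that Yu's sufficient condition is necessary, and that the formula holds for all positive weights on $f$ and $g$ once it holds for one pair of weights. Finally, in $\Re^n$, we identify the convex functions finite at the origin that can replace the $\ell_1$ norm in the fused lasso formula, the finite convex functions that can replace the total variation, and the full column rank designs for which the formula survives.

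## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $\Gamma_0$ be the set of closed proper convex functions on $\mathcal H$. For $q\in\Gamma_0$, we abbreviate the proximal mapping $\mathrm{Prox}_q$ as

$$P_q(v):=\arg\min_{x}\Big\{q(x)+\tfrac12\|x-v\|^2\Big\},\quad v\in\mathcal H .$$

This paper concerns the composition $P_fP_g$ for $f,g\in\Gamma_0$. We say that the ordered pair $(f,g)$ *decomposes* if $f+g$ is proper and

$$P_{f+g}=P_fP_g. \tag{1}$$

The best known instance is the fused lasso regularizer on $\Re^n$, where $f=\lambda_1\|\cdot\|_1$, $g=\lambda_2\|B\cdot\|_1$ and $Bx=(x_1-x_2,\ldots,x_{n-1}-x_n)$ [9]. Li, Sun and Toh [13] built a level-set method and a semismooth Newton based augmented Lagrangian method on this instance. They need (1) for all multiples of the regularizer. They also need a product of generalized Jacobians of the two factors that is symmetric and positive semidefinite, which they verify from the block structure of the fused lasso. How far this approach can reach depends on two questions.

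- When is $P_fP_g$ a proximal mapping?
- When is it the proximal mapping of $f+g$?

Formula (1) has been established for scalar thresholding functions [8], separable functions with box constraints [7], tree structured norms [11], and Lovász extensions combined with the $\ell_1$ norm [2]; see also [15]. The closest work to ours is that of Yu [18], who raised both questions. He observed that the composition is always a proximal mapping on the real line, but not in the plane. He also unified many examples through the condition

$$\partial g(y)\subseteq\partial g(P_f(y))\quad\forall y\in\mathcal H, \tag{2}$$

which is sufficient for (1) but not necessary. The converse results in [18] concern functions that decompose with every member of a class, such as all positively homogeneous functions. Adly, Bourdin and Caubet [1] obtained a formula for general pairs in which $P_g$ is replaced by an implicitly defined operator. To our knowledge, neither question has been answered for an individual pair.

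We answer both questions for all of $\Gamma_0$. Theorem 1 shows that $P_fP_g$ is a proximal mapping exactly when there are $g_1,g_2\in\Gamma_0$ such that

$$g(y)=\min_x\{g_1(x)+g_2(y-x)\}=g_1(P_f(y))+g_2(y-P_f(y))\quad\forall y\in\mathcal H, \tag{3}$$

and that the composition is then $P_{f+g_1}$. Theorem 2 derives from this a necessary and sufficient condition for (1). It shows that (1) can hold without (2) only through the effect of the domain of $f$. For finite valued $f$, Theorem 3 shows that (1) does not depend on the weights, and gives a test for it that involves no proximal mapping of $f$.

The proofs start from the symmetry property used in [13]. A symmetric product of two positive semidefinite matrices is positive semidefinite, and we prove a nonlinear version of this fact. We then show that if $P_fP_g$ is a gradient, so is $P_fP_{tg}$ for every $t>0$. The function $g_1$ appears in the limit $t\to\infty$. When $g$ is sublinear and $f$ is minimized at the origin, it follows that in $\Re^n$ the almost everywhere symmetry of the Jacobian of $P_fP_g$ is equivalent to (1).

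The rest of the paper is arranged as follows. Section 2 contains two preliminary results. Sections 3 and 4 answer the first and the second question, respectively. Section 5 applies the answers to fused lasso problems and to the construction of generalized Jacobians. We conclude in Section 6.

We use the following notation. For a nonempty closed convex set $K$, $\iota_K$ is its indicator function and $\Pi_K$ is the metric projector onto it. For $q\in\Gamma_0$, $q^*$ is the conjugate, so that $P_q+P_{q^*}=I$, and $q-d$ stands for $q-\langle d,\cdot\rangle$. The recession function is $q^\infty(a):=\lim_{r\to\infty}(q(x+ra)-q(x))/r$ for any $x\in\mathrm{dom}\,q$. It belongs to $\Gamma_0$ and satisfies

$$q(x+a)\le q(x)+q^\infty(a),\qquad \langle d,a\rangle\le q^\infty(a)\quad\forall x,a\in\mathcal H,\ d\in\mathrm{dom}\,q^*. \tag{4}$$

A gauge is a nonnegative sublinear function. A mapping is a *gradient* if it equals $\nabla E$ for a Fréchet differentiable $E:\mathcal H\to\Re$. By mollification, a Lipschitz mapping on $\Re^n$ is a gradient if and only if its Jacobian is symmetric almost everywhere.

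## 2 Some preliminary results

We shall use the following classical facts, all of which can be found in [3].

- **(F1)** A mapping is a proximal mapping if and only if it is nonexpansive and is the gradient of a convex function. Moreover, $P_q$ is firmly nonexpansive and determines $q$ up to an additive constant [14].
- **(F2)** A nonempty subset of $\mathcal H\times\mathcal H$ is cyclically monotone if and only if it lies in the graph of $\partial q$ for some $q\in\Gamma_0$. Each such $\partial q$ is maximal monotone [17].
- **(F3)** A continuous monotone $T:\mathcal H\to\mathcal H$ with $\|Tv\|\to\infty$ as $\|v\|\to\infty$ is surjective. If $q^*$ has a $(1/c)$-Lipschitz gradient on $\mathcal H$, then $q$ is $c$-strongly convex.
- **(F4)** As $s\downarrow0$, $\min_x\{q(x)+\|x-y\|^2/(2s)\}\to q(y)$. If $y\in\mathrm{dom}\,q$, then also $P_{sq}(y)\to y$, with $q(P_{sq}(y))\le q(y)$. As $s\to\infty$, $P_{sq}(y)\to\Pi_{\arg\min q}(y)$, provided that $q$ has a minimizer.

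### 2.1 Invariant sets of a proximal mapping

The first result is known. Part (a) is a consequence of the resolvent identity, and part (b) is the invariance criterion of Brezis [5, Proposition 4.5]. We include the short proofs.

**Proposition 1.** *Let $q\in\Gamma_0$ and let $K$ be a nonempty closed convex set.*

(a) *If $P_q(K)\subseteq K$, then $P_{sq}(K)\subseteq K$ for all $s\ge1$.*

(b) *$P_{sq}(K)\subseteq K$ for all $s>0$ if and only if $q(\Pi_K(z))\le q(z)$ for all $z\in\mathcal H$.*

*Proof.* (a) For $y\in K$, the mapping $z\mapsto P_q(y/s+(1-1/s)z)$ is a contraction of $K$. Its fixed point satisfies $(y-z)/s\in\partial q(z)$, and hence is $P_{sq}(y)$.

(b) Assume the inequality, and let $y\in K$ and $x=P_{sq}(y)$. Replacing $x$ by $\Pi_K(x)$ increases neither $q$ nor the distance to $y$. Hence $x=\Pi_K(x)$.

Conversely, let $y=\Pi_K(z)$ and $x_s=P_{sq}(y)\in K$. Since $\langle y-x_s,z-y\rangle\ge0$,

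$$q(z)\ge q(x_s)+s^{-1}\langle y-x_s,z-x_s\rangle\ge q(x_s)+s^{-1}\|y-x_s\|^2 .$$

Letting $s\downarrow0$ and using (F4), we get $q(z)\ge q(y)$. □

### 2.2 Compositions that are gradients

A composition of two firmly nonexpansive mappings need not be monotone. It is monotone, however, whenever it has a potential.

**Proposition 2.** *Let $P,Q:\mathcal H\to\mathcal H$ be firmly nonexpansive. If $T:=PQ$ is a gradient, then $T$ is a proximal mapping.*

*Proof.* Since $T$ is nonexpansive, by (F1) it suffices to prove that $T$ is monotone. Put $T_\mu:=T+\mu I$. Fix $\mu>0$ and $v,v'\in\mathcal H$, and write

$$\Delta v=v-v',\quad \Delta y=Qv-Qv',\quad \Delta x=Tv-Tv',\quad r=\Delta x+\mu\Delta v .$$

Firm nonexpansiveness gives $\langle r,\Delta y\rangle\ge\|\Delta x\|^2+\mu\|\Delta y\|^2$. Thus $\|\Delta x\|\le\|\Delta y\|\le\|r\|/\mu$, and so $\mu\|\Delta v\|\le(1+1/\mu)\|r\|$. That is,

$$\|T_\mu v-T_\mu v'\|\ge c(\mu)\|v-v'\|,\qquad c(\mu):=\frac{\mu^2}{1+\mu}\in(0,\mu). \tag{5}$$

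Let $\mu$ be the smallest nonnegative number for which $T_\mu$ is monotone. It exists because $T_1$ is monotone and monotonicity is preserved under pointwise limits. Suppose that $\mu>0$. Then $T_\mu=\nabla E$ for a convex function $E$. By (5) and (F3), $T_\mu$ is bijective, and its inverse $\nabla E^*$ is Lipschitz with modulus $1/c(\mu)$. By (F3) again, $E$ is $c(\mu)$-strongly convex. Hence $T_{\mu-c(\mu)}$ is monotone, which contradicts the choice of $\mu$. □

## 3 The composition of two proximal mappings

We now state the main theorem of the paper.

**Theorem 1.** *For $f,g\in\Gamma_0$, the following are equivalent.*

(i) *$P_fP_g$ is a gradient.*

(ii) *$P_fP_g$ is a proximal mapping.*

(iii) *There is $g_1\in\Gamma_0$ such that $\partial g(y)\subseteq\partial g_1(P_f(y))$ for all $y\in\mathcal H$.*

(iv) *There are $g_1,g_2\in\Gamma_0$ satisfying (3).*

*Moreover, for any $g_1$ as in (iii) or (iv),*

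$$P_fP_{tg}=P_{f+tg_1}\quad\forall t>0. \tag{6}$$

*Proof.* With each pair $(y,d)$ in the graph of $\partial g$, we associate $x:=P_f(y)$ and $a:=y-x\in\partial f(x)$. For fixed $t>0$, the mapping $(y,d)\mapsto w:=y+td$ is a bijection from this graph onto $\mathcal H$, with $y=P_{tg}(w)$. Hence $y,d,x,a$ are Lipschitz functions of $w$, and

$$x=P_fP_{tg}(w),\qquad w-x=a+td. \tag{7}$$

(i) ⇒ (ii). This is Proposition 2.

(ii) ⇒ (iii). Let $P_fP_g=P_h$. Taking $t=1$ in (7) shows that

$$a\in\partial f(x),\qquad a+d\in\partial h(x) \tag{8}$$

for every pair $(y,d)$ in the graph. In particular, $f(x)$ and $h(x)$ are finite.

Now fix any $t>0$. For $q\in\Gamma_0$, $\xi\in\partial q(x)$ and $\xi'\in\partial q(x')$, we have

$$0\le q(x')-q(x)-\langle\xi,x'-x\rangle\le\langle\xi'-\xi,x'-x\rangle .$$

Apply this to both inclusions in (8), at the points associated with $w$ and $w'$. The function $h_t:=(1-t)f+th$, defined on $\mathrm{dom}f\cap\mathrm{dom}\,h$ and not yet known to be convex, then satisfies

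$$h_t(x')-h_t(x)=\langle a+td,\,x'-x\rangle+O(\|w'-w\|^2).$$

Define $E(w):=\langle w,x\rangle-\frac12\|x\|^2-h_t(x)$. Since $a+td=w-x$, we obtain

$$E(w')-E(w)=\langle w'-w,x'\rangle-\tfrac12\|x'-x\|^2+O(\|w'-w\|^2)=\langle x,w'-w\rangle+O(\|w'-w\|^2).$$

Thus $P_fP_{tg}=\nabla E$. By Proposition 2, $P_fP_{tg}$ is a proximal mapping.

It follows from (7) and (F2) that the set of all pairs $(x,a+td)$ is cyclically monotone. So for any $(y_1,d_1),\ldots,(y_k,d_k)$ in the graph of $\partial g$, with $x_{k+1}:=x_1$,

$$\sum_{i=1}^k\langle a_i+td_i,\,x_{i+1}-x_i\rangle\le0\quad\forall t>0 .$$

Here $x_i$ and $a_i$ do not depend on $t$. Dividing by $t$ and letting $t\to\infty$ shows that the set of all pairs $(x,d)$ is cyclically monotone. Now (F2) gives $g_1$.

(iii) ⇒ (6) ⇒ (i). By (7), $w-x\in\partial f(x)+t\partial g_1(x)\subseteq\partial(f+tg_1)(x)$. This proves (6), and (i) follows from (F1).

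(iii) ⇒ (iv). Since (i) holds, $P_{f^*}P_g=P_g-P_fP_g$ is also a gradient. Applying (i) ⇒ (iii) to the pair $(f^*,g)$, we find $g_2\in\Gamma_0$ with $d\in\partial g_2(a)$ for every $(y,d)$ in the graph of $\partial g$. Therefore

$$y=x+a\in\partial g_1^*(d)+\partial g_2^*(d)\subseteq\partial(g_1^*+g_2^*)(d).$$

As $\partial g^*$ is maximal monotone, it equals $\partial(g_1^*+g_2^*)$. After adding a constant to $g_2$, we have $g^*=g_1^*+g_2^*$.

By the Fenchel–Young inequality, $g_1(z)+g_2(y-z)\ge\langle d,y\rangle-g^*(d)$ for all $y,z,d$. Taking the supremum over $d$ gives

$$g_1(z)+g_2(y-z)\ge g(y)\quad\forall y,z\in\mathcal H. \tag{9}$$

If $d\in\partial g(y)$ and $z=P_f(y)$, all three Fenchel–Young inequalities involved are equalities, and so is (9). For $y\in\mathrm{dom}\,g$, apply this equality to $P_{sg}(y)$ and let $s\downarrow0$. By (F4) and lower semicontinuity, (9) is again an equality at $z=P_f(y)$. For $y\notin\mathrm{dom}\,g$, both sides are infinite. This proves (3).

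(iv) ⇒ (iii). Let $d\in\partial g(y)$. For every $z$,

$$g_1(z)+g_2(a)\ge g(z+a)\ge g(y)+\langle d,z-x\rangle=g_1(x)+g_2(a)+\langle d,z-x\rangle .$$

Since $g_2(a)$ is finite, $d\in\partial g_1(x)$. □

**Remark 1.** The function $g_1$ may differ from $g$. If $f=\frac12\|\cdot\|^2$, then (3) holds for every $g$, with $g_1=g_2=\frac12g(2\,\cdot)$. If $f$ is the indicator function of a closed subspace $L$, then (3) says that $g$ is the sum of a function of $\Pi_L(y)$ and a function of $\Pi_{L^\perp}(y)$.

A product of two orthogonal projectors is self-adjoint only if it is the projector onto the intersection of their ranges. Theorem 1 extends this to convex sets.

**Corollary 1.** *Let $X,Y$ be nonempty closed convex sets. If $\Pi_X\Pi_Y$ is a gradient, then it is a metric projector. If in addition $X\cap Y\ne\emptyset$, then it equals $\Pi_{X\cap Y}$.*

*Proof.* For $f=\iota_X$ and $g=\iota_Y$, the left side of (6) does not depend on $t$. By (F1), $\iota_X+2g_1$ and $\iota_X+g_1$ differ by a constant. Hence $\iota_X+g_1$ is constant on its domain $Z$, which is therefore closed and convex, and $\Pi_X\Pi_Y=\Pi_Z$.

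Clearly $X\cap Y\subseteq Z\subseteq X$. If $u\in X\cap Y$ and $z\in Z$, then

$$\|z-u\|^2\le\|\Pi_Y(z)-u\|^2\le\|z-u\|^2-\|z-\Pi_Y(z)\|^2,$$

so $z\in Y$. □

## 4 Necessary and sufficient conditions for prox-decomposition

For $d\in\mathcal H$, let

$$\Phi_d:=\arg\min(g-d)=\{y\mid d\in\partial g(y)\}.$$

We call the nonempty sets $\Phi_d$ the *contact sets* of $g$. They are closed and convex, and $g$ is affine on each of them. Condition (2) says that $P_f$ maps every contact set into itself.

### 4.1 General pairs

**Theorem 2.** *Let $f,g\in\Gamma_0$ with $\mathrm{dom}f\cap\mathrm{dom}\,g\ne\emptyset$. The following are equivalent.*

(i) *$(f,g)$ decomposes.*

(ii) *$(f,tg)$ decomposes for every $t>0$.*

(iii) *For every $d$ and every $y\in\Phi_d$, the point $P_f(y)$ minimizes $g-d$ over $\mathrm{dom}f$.*

*Proof.* Assume (i), and take $g_1$ from Theorem 1(iii). Then $P_{f+g}=P_{f+g_1}$, so $g$ equals $g_1$ plus a constant on $\mathrm{dom}f$. If $y\in\Phi_d$, then $P_f(y)$ lies in $\mathrm{dom}f$ and minimizes $g_1-d$ over $\mathcal H$. This gives (iii).

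Assume (iii). Given $v$, let $y=P_{tg}(v)$ and $d=(v-y)/t$, so that $y\in\Phi_d$. Up to a constant,

$$f+tg+\tfrac12\|\cdot-v\|^2=\Big[f+\tfrac12\|\cdot-y\|^2\Big]+t\,[g-d].$$

The point $P_f(y)$ minimizes both brackets over $\mathrm{dom}f$, which proves (ii). Finally, (ii) contains (i). □

**Example 1.** Let $\mathcal H=\Re$. If $f$ is the indicator function of a closed interval meeting $\mathrm{dom}\,g$, then (iii) always holds. This is the familiar clipping rule, and (2) usually fails for it.

The weight on $f$ can matter. Let $f(x)=\iota_{[0,\infty)}(x)-x$ and $g(x)=\max\{-1-x,0\}$. Then $P_{sf}(y)=\max\{y+s,0\}$, and (iii) for $(sf,g)$ reduces to $P_{sf}(-1)=0$. So $(sf,g)$ decomposes exactly when $s\le1$.

Both phenomena disappear when the domain of $f$ is large enough.

**Theorem 3.** *Let $f,g\in\Gamma_0$, and suppose that $\mathrm{dom}f$ meets every contact set of $g$. This holds if $f$ is finite valued, and also if $g$ is sublinear and $0\in\mathrm{dom}f$. The following are equivalent.*

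(i) *$(f,g)$ decomposes.*

(ii) *Condition (2) holds.*

(iii) *$(sf,tg)$ decomposes for all $s,t>0$.*

(iv) *$f(\Pi_\Phi(z))\le f(z)$ for every contact set $\Phi$ of $g$ and every $z\in\mathcal H$.*

(v) *$g(y)=g(P_f(y))+g^\infty(y-P_f(y))$ for every $y\in\mathcal H$.*

*Proof.* If $\Phi_d\neq\emptyset$, the minimizers of $g-d$ over $\mathrm{dom}f$ are the points of $\Phi_d\cap\mathrm{dom}f$. So (i) ⇔ (ii) by Theorem 2. Applying this to $sf$, and using Theorem 2(ii) and Proposition 1(b), gives (iii) ⇔ (iv). Clearly (iii) ⇒ (i).

(v) ⇒ (ii). Let $y\in\Phi_d$ and $x=P_f(y)$. By (v) and (4), $g(y)\ge g(x)+\langle d,y-x\rangle$. Hence $x$ also minimizes $g-d$.

(ii) ⇒ (iii). Fix $s>0$, $y\in\Phi_d$ and $r\ge\max\{s,1\}$, and put $t:=r/s$. By Proposition 1(a), $P_{rf}$ maps every contact set into itself. Hence $(rf,tg)$ decomposes.

Let $x:=P_{sf+g}(y+d)$ and $\xi:=y+d-x$. Then $\xi\in\partial(sf+g)(x)$, so $t\xi\in\partial(rf+tg)(x)$. Therefore $x=P_{rf}(y')$, where $y':=P_{tg}(x+t\xi)$. We can thus write

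$$y'=x+ra,\qquad x+t\xi=y'+td',\qquad a\in\partial f(x),\quad d'\in\partial g(y').$$

In particular, $\xi=sa+d'$. The convex set $\Phi_{d'}$ contains $y'$ and $x=P_{rf}(y')$, so it contains $x+sa$. Now

$$y+d=(x+sa)+d',\qquad d\in\partial g(y),\quad d'\in\partial g(x+sa).$$

Applying $P_g$ gives $y=x+sa$ and $d=d'$. Consequently $x=P_{sf}(y)$, and

$$x\in\Phi_d,\qquad x+\frac rs\,(y-x)\in\Phi_d\quad\forall r\ge\max\{s,1\}. \tag{10}$$

The first inclusion is condition (2) for $sf$. Together with Theorem 2, it proves (iii).

(ii) ⇒ (v). Take $s=1$ in (10). The ray from $x$ through $y$ lies in $\Phi_d$, so $g^\infty(y-x)=\langle d,y-x\rangle=g(y)-g(x)$. Thus (v) holds on $\mathrm{dom}\,\partial g$. For $y\in\mathrm{dom}\,g$, approximation by $P_{sg}(y)$ and lower semicontinuity give $g(y)\ge g(P_f(y))+g^\infty(y-P_f(y))$. This is trivial for $y\notin\mathrm{dom}\,g$, and the reverse inequality is (4). □

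**Corollary 2.** *Let $f,g\in\Gamma_0$.*

(a) *If $f$ is finite valued with a unique minimizer $\bar x$ and $(f,g)$ decomposes, then $g(y)=g(\bar x)+g^\infty(y-\bar x)$ for all $y$. In particular, if $f$ is a norm, then $g-g(0)$ is sublinear.*

(b) *If $f_1,f_2\in\Gamma_0$ are finite valued and both $(f_1,g)$ and $(f_2,g)$ decompose, then so do $(f_1+f_2,g)$ and $(\max\{f_1,f_2\},g)$. So does $(\iota_K,g)$ for every nonempty sublevel set $K$ of $f_1$.*

(c) *If $P_{2f}=P_fP_f$, then $P_{(s+t)f}=P_{sf}P_{tf}$ for all $s,t>0$.*

*Proof.* For (a), apply Theorem 3(v) to $sf$ and let $s\to\infty$. Lower semicontinuity gives $g(y)\ge g(\bar x)+g^\infty(y-\bar x)$, and (4) gives the reverse inequality. For (b), each of the new functions satisfies Theorem 3(iv), which also forces its domain to meet every contact set. Part (c) is Theorem 3 with $g=f$. □

Part (c) says that a single coincidence of two implicit Euler steps with one double step makes the proximal mappings a semigroup. For one-homogeneous functions, the agreement of the proximal path with the gradient flow has been studied in [6].

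### 4.2 Pairs with a sublinear inner function

By Corollary 2(a), the relevant case for regularizers is that of a sublinear $g$. Here several requirements that look weaker than (1) are equivalent to it.

**Theorem 4.** *Let $g\in\Gamma_0$ be sublinear, let $D:=\partial g(0)$, and let $f\in\Gamma_0$ be minimized at the origin. The following are equivalent.*

(i) *$(f,g)$ decomposes.*

(ii) *$P_fP_g$ is a gradient.*

(iii) *$g(x+a)=g(x)+g(a)$ whenever $a\in\partial f(x)$.*

*If $f$ is finite valued, they are also equivalent to*

(iv) *for every $v$, the point $P_g(v)$ minimizes $f$ over $v-D$.*

*If $\mathcal H=\Re^n$ and $g$ is a finite polyhedral gauge, they are also equivalent to*

(v) *$P_{f+g}=TP_g$ for some mapping $T:\Re^n\to\Re^n$.*

*Proof.* Recall that $g$ is the support function of $D$. Since $g^\infty=g$, Theorem 3 gives (i) ⇔ (iii). Clearly (i) implies (ii) and (v).

(ii) ⇒ (i). Take $g_1$ from Theorem 1(iii). As $P_f(0)=0$, we have $D\subseteq\partial g_1(0)$, and hence $g_1\ge g_1(0)+g$. Let $d\in\partial g(y)\subseteq D$ and $x=P_f(y)$. Since $d\in\partial g_1(x)$,

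$$g(x)\le g_1(x)-g_1(0)\le\langle d,x\rangle .$$

Thus $d\in\partial g(x)$, and (2) holds.

(i) ⇒ (iv). Let $y=P_g(v)$, $d=v-y$, $x_s=P_{sf}(y)$ and $a_s=(y-x_s)/s$. By Theorem 3 applied to $sf$, we have $x_s\in\Phi_d$ and $g(a_s)=\langle d,a_s\rangle$. Hence, for $d'\in D$,

$$f(v-d')\ge f(x_s)+\langle a_s,y-x_s\rangle+\langle a_s,d-d'\rangle\ge f(x_s).$$

Letting $s\downarrow0$ gives $f(v-d')\ge f(y)$.

(iv) ⇒ (i). Fix $z\in\mathcal H$, $d\in D$ and $t\ge1$. Put $z_t:=P_{t(g-d)}(z)$, so that $d_t:=d+(z-z_t)/t\in\partial g(z_t)$. By (iv) with $v=z_t+d_t$,

$$f(z_t)\le f\big(z_t+(z-z_t)/t\big)\le(1-1/t)f(z_t)+f(z)/t .$$

So $f(z_t)\le f(z)$. As $t\to\infty$, $z_t\to\Pi_{\Phi_d}(z)$, and Theorem 3(iv) follows.

(v) ⇒ (i). For each vertex $d$ of the polytope $D$, we have $T=P_{f+g}(\cdot+d)$ on $\Phi_d$. These finitely many polyhedral cones cover $\Re^n$. By subdividing segments, we see that $T$ is monotone and nonexpansive. Its Jacobian is symmetric almost everywhere. Hence $T=P_\kappa$ for some $\kappa\in\Gamma_0$, by (F1).

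Since $T(0)=P_{f+g}(0)=0$, the function $\kappa$ is minimized at the origin. The implication (ii) ⇒ (i) for $(\kappa,g)$ gives $P_{\kappa+g}=P_{f+g}$. As $g$ is finite, $\kappa$ and $f$ differ by a constant, and so $T=P_f$. □

**Remark 2.** In (iv), $P_g(v)$ is the least-norm point of $v-D$. For base polyhedra, this point is known to minimize all permutation invariant convex functions, a property that goes back to [10]; see also [12]. Theorem 4 identifies this kind of simultaneous optimality with prox-decomposition. Condition (v) shows that when (1) fails for a polyhedral gauge $g$, no other post-processing of $P_g(v)$ can recover $P_{f+g}(v)$.

**Corollary 3.** *Let $\mathcal H=\Re^n$, let $f_1\in\Gamma_0$ be minimized at the origin, and let $f_2,\ldots,f_k$ be finite polyhedral gauges. If the Jacobian of $P_{f_1}\cdots P_{f_k}$ is symmetric almost everywhere, then $P_{f_1}\cdots P_{f_j}=P_{f_1+\cdots+f_j}$ for $j=1,\ldots,k$.*

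*Proof.* We use induction on $k$. Let $d$ be a vertex of $\partial f_k(0)$. On the corresponding contact set of $f_k$, the mapping $P_{f_1}\cdots P_{f_{k-1}}$ agrees with $P_{f_1}\cdots P_{f_k}(\cdot+d)$. So its Jacobian is symmetric almost everywhere, and the assertion holds for $j<k$. The case $j=k$ is Theorem 4 for the pair $(f_1+\cdots+f_{k-1},f_k)$. □

## 5 Applications to fused lasso problems

In this section $\mathcal H=\Re^n$, with the standard inner product unless stated otherwise.

### 5.1 Replacing one part of the fused lasso regularizer

**Proposition 3.** *Equip $\Re^n$ with any inner product. Let $g=\|G\cdot\|_1$, where $G$ has nonzero rows $r_1^T,\ldots,r_l^T$, and let $\Pi_i$ be the projector onto $\{x\mid r_i^Tx=0\}$. For $f\in\Gamma_0$ with $0\in\mathrm{dom}f$, the pair $(f,g)$ decomposes if and only if*

$$f(\Pi_ix)\le f(x)\quad\forall x\in\Re^n,\ i=1,\ldots,l. \tag{11}$$

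*Proof.* Suppose that the pair decomposes, and let $x=P_{sf}(y)$. By Theorem 3, $\|Gy\|_1=\|Gx\|_1+\|G(y-x)\|_1$. Hence $r_i^Ty=0$ implies $r_i^Tx=0$, and Proposition 1(b) gives (11).

Conversely, (11) shows that projecting onto either half-space $\{x\mid\pm r_i^Tx\ge0\}$ does not increase $f$. So $P_f$ maps each of these half-spaces into itself. Thus $r_i^TP_f(y)$ is zero or has the sign of $r_i^Ty$, which gives (2). □

For $G=\lambda_2B$ with $\lambda_2>0$, condition (11) says that *averaging two neighboring coordinates never increases $f$*. Permutation invariant convex functions have this property, but they are not the only ones. The averaged vector is the midpoint of the two vectors obtained by copying one neighbor onto the other. Hence (11) also holds for

$$\max_{i\le j}(x_i-x_j)\qquad\text{and}\qquad\max_{k\ge1,\ i_0<\cdots<i_k}\Big(\sum_{j=1}^k|x_{i_j}-x_{i_{j-1}}|^q\Big)^{1/q},\quad q\ge1,$$

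that is, for the maximum drawdown and the $q$-variation. Corollary 2(b) produces further examples from these.

We next keep the outer function and vary the inner one. For a polyhedral norm $f$, let $V$ be the finite set of least-norm points of the nonempty faces of the polytope $\partial f(0)$.

**Proposition 4.** *Let $f$ be a polyhedral norm and let $g:\Re^n\to\Re$ be convex. If $(f,g)$ decomposes, then every contact set of $g$ is a cone generated by a subset of $V$, and so $g$ is polyhedral. For $f=\lambda_1\|\cdot\|_1$ with $\lambda_1>0$, the pair decomposes if and only if $g$ is affine on each cone*

$$\{x\mid\sigma_1x_{\pi(1)}\ge\cdots\ge\sigma_nx_{\pi(n)}\ge0\}, \tag{12}$$

*where $\sigma\in\{\pm1\}^n$ and $\pi$ is a permutation.*

*Proof.* Suppose that the pair decomposes. By Corollary 2(a), we may assume that $g$ is sublinear, so that its contact sets are cones. Let $y$ lie in a contact set $\Phi$. By Theorem 3(ii) and (v) for $sf$, both $P_{sf}(y)$ and $y-P_{sf}(y)$ lie in $\Phi$ for all $s>0$.

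Let $a(y)\in V$ be the least-norm point of $\partial f(y)$. For small $s$, $\partial f(y-sa(y))$ is the face of $\partial f(y)$ on which $\langle a(y),\cdot\rangle$ is minimal, and this face contains $a(y)$. Hence $P_{sf}(y)=y-sa(y)$, and so $a(y)\in\Phi$.

Let $K$ be the cone generated by $V\cap\Phi$, and let $y'$ be the least-norm point of $(y-K)\cap\Phi$. If $y'\ne0$, then $\langle a(y'),y'\rangle=f(y')>0$. In that case $y'-sa(y')$ is a shorter point of the same set for small $s$. Therefore $y'=0$, which means $y\in K$. Thus $\Phi=K$.

Now let $f=\lambda_1\|\cdot\|_1$, and let $y$ be an interior point of (12). A contact set containing $y$ contains the vectors $a(P_{sf}(y))=\lambda_1\,\mathrm{sign}(P_{sf}(y))$ for all $s>0$. These vectors generate (12), so $g$ is affine there.

Conversely, $P_f(y)$ and $y-P_f(y)$ lie in every cone (12) that contains $y$. If $g$ is affine on these cones, then $g^\infty=g-g(0)$ and Theorem 3(v) holds. □

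Up to constants, the convex functions that are affine on the cones (12) are the Lovász extensions of bisubmodular functions [16]. For Lovász extensions of submodular functions, the sufficiency part is due to Bach [2].

### 5.2 General design matrices

Let $A\in\Re^{m\times n}$ have full column rank, and put $Q:=A^TA$. For a finite convex function $q$, let

$$S_q(b):=\arg\min_x\Big\{\tfrac12\|Ax-b\|^2+q(x)\Big\}.$$

The regression counterpart of (1) is the two-stage formula

$$S_{f+g}(b)=S_f\big(AS_g(b)\big)\quad\forall b\in\Re^m. \tag{13}$$

**Proposition 5.** *Let $f=\lambda_1\|\cdot\|_1$ and $g=\lambda_2\|G\cdot\|_1$ with $\lambda_1,\lambda_2>0$.*

(a) *If some row of $G$ has more than two nonzero entries, then (13) fails for every $A$ of full column rank.*

(b) *For $G=B$, (13) holds if and only if $Q=\alpha I+\beta\mathbf 1\mathbf 1^T$ for some $\alpha,\beta\in\Re$, where $\mathbf 1$ is the vector of all ones.*

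*Proof.* In the inner product $x^TQz$, the point $S_q(b)$ is the value of the proximal mapping of $q$ at $Q^{-1}A^Tb$. So (13) is (1) in this inner product. For a nonzero row $r^T$ of $G$, the projector in Proposition 3 is $I-ur^T$, where $u=Q^{-1}r/(r^TQ^{-1}r)$. Condition (11) says that each of its columns has $\ell_1$ norm at most one:

$$|1-r_ju_j|+|r_j|\sum_{i\ne j}|u_i|\le1,\quad j=1,\ldots,n .$$

These inequalities imply

$$\mathrm{sign}(r_j)\,u_j\ge\sum_{i\ne j}|u_i|\quad\text{whenever }r_j\ne0. \tag{14}$$

Conversely, under (14) the numbers $r_ju_j$ are nonnegative and sum to one, and the column inequalities follow.

By (14), $|u_j|\ge\|u\|_1/2$ whenever $r_j\ne0$. This can hold for at most two indices, which proves (a).

For $r=e_i-e_{i+1}$, (14) says that $u$ is a positive multiple of $r$, that is, $r$ is an eigenvector of $Q$. Consecutive rows of $B$ are not orthogonal, so their eigenvalues agree. Hence (13) holds if and only if $Q$ acts as a scalar on $\mathbf 1^\perp$. Since $Q$ is symmetric, this proves (b). □

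Part (a) covers trend filtering with differences of order two or higher. The calculation behind it is the classical description of the hyperplanes of $\ell_1$ that admit a projection of norm one [4].

### 5.3 A symmetric generalized Jacobian

Let $g$ be a finite polyhedral gauge and let $D=\partial g(0)$. Define $\mathcal P(v)$ to be the set of orthogonal projectors onto $(F-F)^\perp$, where $F$ runs over the faces of $D$ with

$$v-P_g(v)\in F\subseteq\partial g(P_g(v)).$$

For $g=\lambda_2\|B\cdot\|_1$, these are the block averaging matrices of [13]. With $\partial P_f$ denoting the Clarke generalized Jacobian, put

$$\mathcal M(v):=\{W\Theta W\mid W\in\mathcal P(v),\ \Theta\in\partial P_f(P_g(v))\}.$$

As in [13], a Lipschitz mapping $T$ is semismooth with respect to $\mathcal M$ if it is directionally differentiable and, for each $v$, $T(w)-T(v)-M(w-v)=o(\|w-v\|)$ as $w\to v$, uniformly in $M\in\mathcal M(w)$. It is $\gamma$-order semismooth if the remainder is $O(\|w-v\|^{1+\gamma})$.

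**Proposition 6.** *Let $g$ be a finite polyhedral gauge, let $f\in\Gamma_0$ with $0\in\mathrm{dom}f$, and suppose that $(f,g)$ decomposes. Then $\mathcal M$ is upper semicontinuous, and its values are nonempty compact sets of symmetric positive semidefinite matrices. If $P_f$ is semismooth, or $\gamma$-order semismooth, with respect to $\partial P_f$, then so is $P_{f+g}$ with respect to $\mathcal M$.*

*Proof.* The set $\mathcal P(v)$ is finite, and it is nonempty because $F=\partial g(P_g(v))$ is allowed. By (F1), the elements of $\partial P_f$ are symmetric and positive semidefinite.

Let $y=P_g(v)$ and $y'=P_g(w)$. If $w$ is close enough to $v$, then $\partial g(y')\subseteq\partial g(y)$, and every face of $D$ containing $w-y'$ also contains $v-y$. Hence $\mathcal P(w)\subseteq\mathcal P(v)$, which gives the upper semicontinuity.

Let $W\in\mathcal P(w)$ correspond to the face $F$. By Theorem 3(ii), $F$ lies in the subdifferential of $g$ at each of the points $y$, $y'$, $P_f(y)$ and $P_f(y')$. These four points are therefore orthogonal to $F-F$, and are fixed by $W$. Since $v-y$ and $w-y'$ lie in $F$, we also have $W(w-v)=y'-y$. Thus

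$$P_{f+g}(w)-P_{f+g}(v)-W\Theta W(w-v)=W\big[P_f(y')-P_f(y)-\Theta(y'-y)\big].$$

The remainder estimate follows from $\|y'-y\|\le\|w-v\|$. Finally, $P_g$ is piecewise affine, and a composition of directionally differentiable Lipschitz mappings is directionally differentiable. □

**Remark 3.** These are the properties of the generalized Jacobian used by the semismooth Newton method of [13]. By Theorem 3, the decomposition persists as the level-set and penalty parameters change.

The left factor $W$ is needed if arbitrary selections are allowed. For the fused lasso with $n=2$, $\lambda_1,\lambda_2>0$ and $v=(\lambda_1,\lambda_1)$, one may take $\Theta=\mathrm{Diag}(1,0)$ and $W=\frac12\mathbf 1\mathbf 1^T$, and then $\Theta W$ is not symmetric. So the symmetry assertion in Theorem 1 of the arXiv version of [13] requires $\Theta$ to be constant on the fused blocks. The selection used in their algorithm has this property.

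## 6 Conclusion

We have characterized the pairs of closed proper convex functions on a Hilbert space for which the composition of the proximal mappings is a proximal mapping, and the pairs for which it is the proximal mapping of the sum. For a finite valued outer function, prox-decomposition is independent of the weights. It holds exactly when no projection onto a contact set of the inner function increases the outer one. For the fused lasso, this identifies the admissible replacements of either part and the admissible full column rank designs. Compositions of three or more proximal mappings have been treated only in the polyhedral setting of Corollary 3, and the general case remains open.

## References

[1] S. Adly, L. Bourdin and F. Caubet, On a decomposition formula for the proximal operator of the sum of two convex functions, J. Convex Analysis, 26 (2019).

[2] F. Bach, Shaping level sets with submodular functions, Advances in Neural Information Processing Systems, 24 (2011).

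[3] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] J. Blatter and E. W. Cheney, Minimal projections on hyperplanes in sequence spaces, Ann. Mat. Pura Appl., 101 (1974).

[5] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[6] L. Bungert, M. Burger, A. Chambolle and M. Novaga, Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals, Analysis & PDE, 14 (2021).

[7] C. Chaux, J.-C. Pesquet and N. Pustelnik, Nested iterative algorithms for convex constrained image recovery problems, SIAM J. Imaging Sciences, 2 (2009).

[8] P. L. Combettes and J.-C. Pesquet, Proximal thresholding algorithm for minimization over orthonormal bases, SIAM J. Optimization, 18 (2007).

[9] J. Friedman, T. Hastie, H. Höfling and R. Tibshirani, Pathwise coordinate optimization, Annals of Applied Statistics, 1 (2007).

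[10] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, Mathematics of Operations Research, 5 (1980).

[11] R. Jenatton, J. Mairal, G. Obozinski and F. Bach, Proximal methods for hierarchical sparse coding, J. Machine Learning Research, 12 (2011).

[12] N. Kruglyak and E. Setterqvist, Discrete taut strings and real interpolation, J. Functional Analysis, 270 (2016).

[13] X. Li, D. F. Sun and K.-C. Toh, On efficiently solving the subproblems of a level-set method for fused lasso problems, SIAM J. Optimization, 28 (2018), pp. 1842–1866; arXiv:1706.08732v1.

[14] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France, 93 (1965).

[15] N. Pustelnik and L. Condat, Proximity operator of a sum of functions; application to depth map estimation, IEEE Signal Processing Letters, 24 (2017).

[16] L. Qi, Directed submodularity, ditroids and directed submodular flows, Mathematical Programming, 42 (1988).

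[17] R. T. Rockafellar, On the maximal monotonicity of subdifferential mappings, Pacific J. Mathematics, 33 (1970).

[18] Y.-L. Yu, On decomposing the proximal map, Advances in Neural Information Processing Systems, 26 (2013).
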